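# Unidentifiability of Linear Dynamics under Prior Knowledge: Parameter Thresholds and Controller Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A low-rank controller hides a linear plant from an adversary who knows none of its matrices. An adversary who knows the structure of the plant has fewer parameters to find, and may be impossible to stop. We determine how many parameters must remain unknown to guarantee that hiding is possible. We treat noise-free minimal plants started at rest, with $l$ inputs, $m$ outputs and order $p\ge\max\{l,m\}$, under any $C^1$ parameterization without redundancy. The input must carry at least $r$ independent signals. For local unidentifiability we obtain the exact threshold, which for large $p$ is a fraction $r/l$ of the $p(l+m)$ black-box parameters. Above it, an explicit state feedback hides an open dense set of plants in every model. At it, there is a model in which no such input hides any plant. For two weaker notions, the existence of a second consistent plant and the singularity of the Fisher Information Matrix, we locate the threshold within $\min\{l,m\}^2/4$. For square plants with $l$ not divisible by 16, we find the exact largest number of parameters of a model that every nonzero input identifies. It is $2p-l+1$ for odd $l$, and extremal models come from the four real division algebras.

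## I. Introduction

An eavesdropper can turn recorded inputs and outputs into a plant model, and a plant model into an attack. Mao and He [1] proposed to prevent the first step through the choice of controller. They defined dynamic unidentifiability for general parameterized systems and gave a test based on the Fisher Information Matrix (FIM). For linear time-invariant (LTI) plants in which every matrix entry is unknown, they showed that it suffices to use $u=Kv$ with a constant matrix $K$ of rank $r<l$.

Physical laws and data sheets usually tell the adversary much more than the order of the plant. This paper determines how far the design result of [1] can be extended to such adversaries.

### A. Motivation

Prior knowledge can make hiding impossible. Consider
$$x(t+1)=a\,x(t)+b\,u(t),\qquad y(t)=x(t),\qquad x(0)=0, \tag{1}$$
where all quantities are complex numbers and $b\ne0$. This is a real plant with two inputs and four unknown parameters. If $u(t_0)$ is the first nonzero input, then $y(t_0+1)$ gives $b$ and $y(t_0+2)$ gives $a$. Only the zero input hides the plant. Yet a rank-one controller hides the same plant from an adversary who must find all eight black-box parameters.

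This raises three questions. How many unknown parameters guarantee that a plant can be hidden, however they enter the model? Which controller achieves the guarantee? How large can a model like (1) be?

### B. Contribution

We answer these questions for noise-free minimal LTI plants started at rest, with $p\ge\max\{l,m\}$ and an arbitrary $C^1$ parameterization. Parameters are counted modulo equivalent systems.

- For all such $p,m,l$ and every input rank $r$, we find the exact threshold $N_r$ for local unidentifiability. It equals $rp(l+m)/l$ when $l$ divides $p$. The lower bound covers every input sequence of rank at least $r$, so nonlinear, time-varying and noncausal controllers cannot improve it.
- We give a deadbeat state feedback that attains the threshold on an open dense set of plants. It does not depend on what the adversary knows. The constant low-rank controllers of [1] can fail with as many as $p(m+r)-m(l-r)$ unknown parameters, which exceeds $N_r$ whenever $r<l<p$.
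- For the FIM condition of [1], and for the existence of a second consistent plant, we determine the threshold within $\min\{l,m\}^2/4$, independently of $p$. For $m=l$, $r=1$ and $16\nmid l$ we determine it exactly. An example shows that the formula fails at $l=16$.

### C. Organization

Section II reviews earlier work, and Section III defines the thresholds. Section IV evaluates them, and Section V gives the controller. Sections VI and VII contain examples and conclusions. The longer proofs are in the Appendix.

## II. Related Work

*1) System identifiability.* Glover and Willems [2] studied when a parameterization is determined by the transfer function. Gevers et al. [3] found how rich a signal must be to give a nonsingular FIM for a given model structure. Camlibel and Rapisarda [4] characterized the data that identify a black-box plant with bounded lag and order. More recently, Shakouri et al. [5] designed inputs that identify every plant in a given prior set. Boullé et al. [6] proved a zero-one law for identification from one input.

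These works fix the model and ask whether a given, designed or typical input identifies it. A defender deliberately picks an atypical input, so we need models that *all* admissible inputs identify. The closest classical result is that of Gauthier and Kupka [7]: observability for all inputs is generic for nonlinear systems with more outputs than inputs. It does not count parameters at a fixed plant order, and it excludes square plants. We know of no earlier determination of the thresholds below.

*2) Controller design.* Yuan and Mo [8] used low-rank controllers against identification, and [1] developed the idea for dynamic unidentifiability. Mao et al. [9] treated ARX models through a variance criterion, and Bottegal et al. [10] protected FIR models with added noise. Our controller uses the classical controllability chains of Popov [11]. What we add is that exciting only the shortest chains attains the best possible threshold.

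*3) Algebraic tools.* Our proofs borrow several ideas. Lemma 3 is a parametric version of the everywhere-finite varieties of Dvir and Lovett [12]. Theorem 2 adapts Roth's diagonal construction of rank-metric codes [13]. When $l$ and $m$ both divide $p$, its dimension matches a codimension computed by Dmytryshyn and Dopico [14]. The topological obstruction is due to Hopf [15] and Stiefel. Polynomial multiplication over division algebras and octonion block formulas are known sources of nonsingular bilinear maps [16, Ch. 12], [17]. The passage from pairwise skew subspaces to vector fields follows [18].

## III. Preliminaries and Problem Formulation

### A. Basic Model

Fix $l,m\ge1$ and $p\ge\max\{l,m\}$. A *model with $n$ parameters* is a family of plants
$$x(t+1)=A(\theta)x(t)+B(\theta)u(t),\qquad y(t)=C(\theta)x(t),\qquad x(0)=0,$$
with $x(t)\in\mathbb R^p$, $u(t)\in\mathbb R^l$ and $y(t)\in\mathbb R^m$. Here $\theta$ ranges over a nonempty open set $\mathcal D\subseteq\mathbb R^n$. Write $G_\theta=C(zI-A)^{-1}B$, and let $\partial_wG_\theta$ be its derivative in the direction $w\in\mathbb R^n$. All models satisfy the following.

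**Assumption 1.** The matrices are $C^1$ functions of $\theta$, and every plant is controllable and observable. The map $\theta\mapsto G_\theta$ is injective, and $\partial_wG_\theta\ne0$ for $w\neq0$.

The second sentence fixes how parameters are counted. In the notation of [1], $n$ is the rank of the Hessian matrix $H$. A redundant parameterization for which $H$ has constant rank reduces locally to this form by the rank theorem. The black-box model has $n=p(l+m)$.

### B. Scenario and Definitions

The adversary knows the model and observes the whole input and output of the true plant $\theta^*$. We identify a signal with the formal series $\sum_{t\ge0}u(t)z^{-t}$, so that $y=G_{\theta^*}u$. As in [1], the adversary learns the set
$$\Theta_d=\{\theta\in\mathcal D:\ G_\theta u=G_{\theta^*}u\}.$$
Ranks of polynomial and rational matrices are taken over $\mathbb R(z)$.

**Definition 1 (Input rank).** The rank of $u$ is the dimension over $\mathbb R(z)$ of the span of its $l$ entries.

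The rank counts the independent signals in $u$. It is zero only for $u=0$, and Gaussian white noise has full rank almost surely. If $K(z)$ is proper and has full column rank, then $K(z)v$ has the same rank as $v$. The rational row vectors that annihilate $u$ form a space of dimension $l-\operatorname{rank}u$.

**Definition 2 (Unidentifiability).** The pair $(\theta^*,u)$ is

- *locally unidentifiable* if $\theta^*$ is not isolated in $\Theta_d$;
- *ambiguous* if $\Theta_d\ne\{\theta^*\}$;
- *FIM-singular* if $(\partial_wG_{\theta^*})u=0$ for some $w\ne0$.

All three notions occur in [1]. The first negates its Definition 2. The second is its Definition 3 on the fixed domain $\mathcal D$. The third is its condition (12), the constraint in its design problem. The first implies the other two. For FIM-singularity, take a limit of the directions from $\theta^*$ to other points of $\Theta_d$.

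### C. Problem Formulation

For $1\le r\le l$, let $n_{\rm loc}(r)$ be the largest $n$ for which some model with $n$ parameters has no locally unidentifiable pair with $\operatorname{rank}u\ge r$. Define $n_{\rm amb}(r)$ and $n_{\rm fim}(r)$ likewise. A threshold is zero if no $n\ge1$ qualifies. We write $n_\star$ for either $n_{\rm amb}$ or $n_{\rm fim}$, so that
$$n_\star(r)\le n_{\rm loc}(r). \tag{2}$$

Up to a threshold, some prior knowledge defeats every input of rank at least $r$. Above it, the plants that can be hidden are dense in every model, because a model can be restricted to any open subset. Our problem is to compute these thresholds.

We use the notation $a_+=\max\{a,0\}$ and
$$q=\lfloor p/l\rfloor,\qquad s=l(q+1)-p,\qquad N_r=r(p+mq)+m(r-s)_+ .$$
Note that $1\le s\le l$.

## IV. System Unidentifiability

### A. A Rank Test and Coordinates

**Lemma 1.** Let $\Delta$ be an $m\times l$ rational matrix. Some input of rank at least $r$ satisfies $\Delta u=0$ iff $\operatorname{rank}\Delta\le l-r$.

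*Proof.* If $\Delta u=0$, the rows of $\Delta$ annihilate $u$, so $\operatorname{rank}\Delta\le l-\operatorname{rank}u$. Conversely, form $K(z)$ from $r$ independent proper kernel vectors of $\Delta$, and take $u=K(z)v$ with $v$ of rank $r$. ∎

We therefore need large families of plants whose differences have high rank. Number rows and columns from zero, and put
$$\kappa_j=\Big\lfloor\frac{p+j}{l}\Big\rfloor\quad(0\le j<l),\qquad \nu_i=\Big\lceil\frac{p-i}{m}\Big\rceil\quad(0\le i<m).$$
Each list sums to $p$. We have $\kappa_j=q$ for $j<s$ and $\kappa_j=q+1$ otherwise. Call a minimal plant *generic* if these lists are its controllability and observability indices. Generic triples $(A,B,C)$ form an open dense set.

Let $\mathcal X$ be the space of real $m\times l$ polynomial matrices with $\deg X_{ij}<\nu_i+\kappa_j$. Column $j$ has $p+m\kappa_j$ coefficients. Hence $\dim\mathcal X=p(l+m)$, and $N_r$ counts the coefficients in the $r$ shortest columns.

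**Lemma 2 (Coordinates).** For every generic plant $G_0$ there is a model $X\mapsto G_X$ of generic plants, defined near $0\in\mathcal X$, with the following properties.

1) For $X,X'$ near $0$ and $Y\in\mathcal X$,
$$G_{X'}-G_X=P_{X'}^{-1}E_X(X'-X),\qquad \partial_YG_X=P_X^{-1}E_X(Y). \tag{3}$$
Here $P_X$ is a nonsingular polynomial matrix, and $E_X(Y)=\dot Q_Y-\dot P_YG_X$ is linear and injective in $Y$. The matrices $\dot P_Y$ and $\dot Q_Y$ are polynomial, with $i$-th rows of degree at most $\nu_i$ and $\nu_i-1$.

2) Let $V\subseteq\mathcal X$ be a subspace whose nonzero elements have rank greater than $\rho$. Then $\operatorname{rank}E_X(Y)>\rho$ for all $X$ in some neighborhood of $0$ and all nonzero $Y\in V$.

The proof is in Appendix A. Restricting this model to a neighborhood of $0$ in $V$ and applying Lemma 1 gives
$$n_\star(r)\ge\dim V\quad\text{if every nonzero element of $V$ has rank greater than } l-r. \tag{4}$$

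### B. On Local Unidentifiability

**Theorem 1 (Exact local threshold).** For $1\le r\le l$,
$$n_{\rm loc}(r)=N_r .$$
Moreover, there is a model with $N_r$ parameters in which $\Theta_d$ is finite for every $\theta^*$ and every input of rank at least $r$.

Appendix B constructs the model. The matching upper bound is Theorem 4.

The design in [1] takes $r=l-1$. For a square plant with $l\mid p$, we have $N_{l-1}=2pl-2p$. Thus $2p$ scalar constraints on the $2pl$ black-box parameters can already rule out local unidentifiability for every input of that rank.

### C. On Ambiguity and the FIM

Put $g_r=r(s-r)$ if $r\le s$, and $g_r=(r-s)(l-r)$ otherwise. Then $0\le g_r\le l^2/4$.

**Theorem 2 (Thresholds for the weaker notions).**

1) If $m\ge l$, then $N_r-g_r\le n_\star(r)\le N_r$.

2) If $m<l$, then $n_\star(r)=0$ for $r\le l-m$. For $r>l-m$, it equals the corresponding threshold at rank $r-l+m$ for plants with $m$ inputs and $l$ outputs.

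The proof is in Appendix C. For fixed $l,m,r$ and $p\to\infty$, the two theorems give
$$\frac{n_{\rm loc}(r)}{p(l+m)}\to\frac rl,\qquad \frac{n_\star(r)}{p(l+m)}\to\Big(1-\frac{l-r}{\min\{l,m\}}\Big)_+ .$$

**Remark 1.** Let $r\le l-m$ and take the model of Theorem 1. By Lemma 1, every plant in it admits a FIM-singular input of rank $r$. Yet every such input leaves only finitely many candidates. This is consistent with [1, Thm. 3], which assumes that the FIM has constant rank. It shows that a designer cannot take that assumption for granted.

For square plants, $n_{\rm amb}(1)$ is the largest number of parameters of a model that, like (1), is identified by every nonzero input. It depends on the arithmetic of $l$.

**Theorem 3 (Square plants).** Let $m=l$ and $\lambda(d)=2d\lfloor p/d\rfloor+d-l$. Then
$$\max_{d\mid l,\ d\in\{1,2,4,8\}}\lambda(d)\ \le\ n_\star(1)\ \le\ \max_{d\mid l,\ d\text{ a power of }2}\lambda(d).$$
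If $16\nmid l$, the two sides coincide and give both $n_{\rm amb}(1)$ and $n_{\rm fim}(1)$. For odd $l$ the value is $2p-l+1$.

The proof is in Appendix D. The upper bound applies the Hopf–Stiefel obstruction to trajectories that return to rest after $T$ steps. For a square plant, the relevant difference of dimensions is $2p-l$ for every $T$. We can therefore choose $T$ to make the obstruction as strong as possible.

**Corollary 1.** Let $p=m=l$. Then $n_\star(1)$ equals $n_{\rm loc}(1)=2l$ iff $l\in\{1,2,4,8\}$.

**Proposition 1.** For $p=m=l=16$, we have $25\le n_\star(1)\le31$.

Both are proved in Appendix E. In the case of Proposition 1, the two sides of Theorem 3 are 24 and 32. Neither expression is therefore exact for all $l$.

## V. Controller Design for Dynamic Unidentifiability

### A. The Shortest-Chain Controller

We use $u=Fx+Kv$, where $v(t)\in\mathbb R^r$ is a free command signal. The feedback makes the response to each command die out after a few steps. An infinite record then tells the adversary no more than these few samples do.

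Let $(A,B,C)$ be the true plant. Let $b_j$ be the columns of $B$ and $e_j$ the unit vectors of $\mathbb R^l$.

> **Algorithm 1: Shortest-chain controller**
>
> 1. Scan $b_0,\dots,b_{l-1},Ab_0,\dots,Ab_{l-1},\dots$, keeping each vector outside the span of its predecessors. The $p$ kept vectors are $A^kb_j$ with $0\le k<k_j$.
> 2. Expand $A^{k_j}b_j=\sum_{i,k}\alpha^j_{i,k}A^kb_i$ in the kept vectors that precede it. Set all other $\alpha^j_{i,k}$ to zero.
> 3. Set $u^j(t)=\delta_{t0}e_j-\sum_i\alpha^j_{i,k_j-t}e_i$. Let $x^j,y^j$ be the response to $u^j$ from rest.
> 4. Solve $Fx^j(t)=u^j(t)$ for all $j$ and $1\le t\le k_j$.
> 5. Let $J$ index the $r$ smallest $k_j$, breaking ties by index. Set $K=[u^j(0)]_{j\in J}$.

**Theorem 4 (Controller attaining the threshold).** Algorithm 1 is well defined, $A+BF$ is nilpotent, and the closed-loop input $u$ has the same rank as $v$. In every model, the following holds for an open dense set of $\theta^*$. There is a $C^1$ manifold through $\theta^*$, of dimension at least
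$$n-\sum_{j\in J}(p+mk_j)\ \ge\ n-N_r,$$
that lies in $\Theta_d$ for every command signal $v$.

The proof is in Appendix F. The algorithm uses only $(A,B)$, so the defender need not know the adversary's parameterization.

### B. Comparison with Constant Low-Rank Controllers

**Theorem 5 (Limit of constant low-rank controllers).** Let $1\le r<l$ and
$$M_r=p(m+r)-m(l-r).$$
There is a model with $M_r$ parameters in which $\Theta_d$ is finite for every $\theta^*$ and every rank-$r$ input of the form $u=Kv$ with $K\in\mathbb R^{l\times r}$.

The proof is in Appendix G. On an open dense subset of this model, Algorithm 1 leaves at least $M_r-N_r=m\sum_{j\ge r}(\kappa_j-1)$ parameters undetermined. This number is positive for $p>l$. For large $p$, constant controllers can fail up to a fraction $(m+r)/(m+l)$ of the black-box parameters, compared with $r/l$ for Algorithm 1.

**Remark 2.** A hiding input need not lie in a proper subspace of $\mathbb R^l$, even for the black-box model. Take $B=C=I_2$, $Ae_0=e_1$ and $Ae_1=0$. The input $e_0,-e_1,0,0,\dots$ spans $\mathbb R^2$, but the output does not depend on the second column of $A$. Thus the equivalence between unidentifiability and low rank in [1, Thm. 5] does not hold for individual input sequences.

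## VI. Examples

Model (1) can be formed over the reals, complex numbers, quaternions or octonions. In each case it has $2l$ parameters and every nonzero input identifies it, so it is extremal. Table I shows how much smaller the extremal models are in the intermediate dimensions.

**Table I. Thresholds for $p=m=l$ and $r=1$.**

| $l$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $n_{\rm loc}(1)$ | 2 | 4 | 6 | 8 | 10 | 12 | 14 | 16 |
| $n_{\rm amb}(1)=n_{\rm fim}(1)$ | 2 | 4 | 4 | 8 | 6 | 8 | 8 | 16 |

Table II evaluates the theorems for a larger plant. At rank one, there is a model with 88 parameters that every nonzero input $u=Kv$ identifies locally. On an open dense subset of that model, Algorithm 1 leaves at least 48 parameters undetermined.

**Table II. Values for $p=20$ and $m=l=4$ (160 black-box parameters).**

| $r$ | $n_\star(r)$ | $n_{\rm loc}(r)$ | $M_r$ |
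|---|---|---|---|
| 1 | 40 | 40 | 88 |
| 2 | 76 to 80 | 80 | 112 |
| 3 | 117 to 120 | 120 | 136 |

## VII. Conclusion

For noise-free LTI plants started at rest, inputs of rank $r$ achieve local unidentifiability on a dense set of plants in every $n$-parameter model exactly when $n>N_r$. A deadbeat feedback attains this limit. Constant low-rank controllers do not when $r<l<p$. For square plants with $16\nmid l$, we also found the maximal size of a model that every nonzero input identifies.

Three problems remain: i) closing the gap $g_r$ in the other cases of Theorem 2, including square plants with $16\mid l$; ii) minimizing a control cost among the inputs that hide a structured model; iii) allowing process noise.

## Appendix

### A. Proof of Lemma 2

We use these facts from [19, Ch. 6].

- A strictly proper transfer matrix has coprime fractions $P^{-1}Q=RD^{-1}$. Here $P$ is row reduced, with the observability indices as row degrees, and $D$ is column reduced, with the controllability indices as column degrees.
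- Each row of $Q$ and each column of $R$ has lower degree than its counterpart in $P$ or $D$.
- If $P$ is row reduced with row degrees $\nu_k$, then $\deg(\alpha P)=\max_k(\deg\alpha_k+\nu_k)$ for polynomial rows $\alpha$.
- The observer form realizes such a left fraction with $\sum\nu_k$ states. It depends smoothly on the coefficients and is minimal when the fraction is coprime.

Write $G_0=P_0^{-1}Q_0=R_0D_0^{-1}$. Fix $i$, and consider the map $(a,b)\mapsto bD_0-aR_0$ on polynomial rows with $\deg a\le\nu_i$ and $\deg b<\nu_i$. Its domain has dimension $m(\nu_i+1)+l\nu_i$. It maps into the space of $i$-th rows of $\mathcal X$, which has dimension $l\nu_i+p$.

On its kernel, $b=aP_0^{-1}Q_0$. Coprimeness then makes $\alpha=aP_0^{-1}$ polynomial, and $\deg\alpha_k\le\nu_i-\nu_k$. Since $\nu_i-\nu_k\ge-1$, the kernel has dimension at most
$$\sum_k(\nu_i-\nu_k+1)=m(\nu_i+1)-p.$$
The map is therefore onto. Choosing a right inverse for each $i$ gives a linear map $Y\mapsto(\dot P_Y,\dot Q_Y)$ with the stated degrees and $\dot Q_YD_0-\dot P_YR_0=Y$.

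Put $P_X=P_0+\dot P_X$, $Q_X=Q_0+\dot Q_X$ and $G_X=P_X^{-1}Q_X$. For small $X$, the matrix $P_X$ stays row reduced and the observer form stays minimal and generic. With $Y=X'-X$,
$$P_{X'}(G_{X'}-G_X)=Q_X+\dot Q_Y-(P_X+\dot P_Y)G_X=E_X(Y).$$
This gives the first identity in (3), and differentiation gives the second.

For part 2), note that $E_0(Y)=YD_0^{-1}$. For each unit vector $Y_0\in V$, some minor of $E_0(Y_0)$ of size $\rho+1$ is nonzero at a point $z_0$ with $\det P_0(z_0)\ne0$. That value remains nonzero for $(X,Y)$ near $(0,Y_0)$. Compactness of the unit sphere of $V$ proves 2).

Finally, the case $V=\mathcal X$, $\rho=0$ shows that $E_X$ is injective near $0$. Assumption 1 follows from (3). ∎

### B. Proof of Theorem 1

**Lemma 3 (after [12]).** For $1\le n\le\dim\mathcal X$, there is a polynomial map $\psi:\mathbb R^n\to\mathcal X$ with $\psi(0)=0$ and $\psi'(0)$ injective, under which every affine subspace of codimension at least $n$ has a finite preimage.

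*Proof.* Choose coordinates on $\mathcal X$, numbered from 1. Let $\ell_k(\theta)=\sum_{i=1}^nk^{i-1}\theta_i$ and $\psi_k=(1+\ell_k)^k-1$. Any $n$ of the forms $\ell_k$ are independent, so $\psi'(0)$ is injective.

The affine subspace satisfies $n$ equations with independent linear parts. After elimination, the highest coordinate indices $k_1,\dots,k_n$ in these equations are distinct. On substituting $\psi$, the leading form of equation $i$ is a nonzero multiple of $\ell_{k_i}^{k_i}$. These forms have no common complex zero other than $0$. The homogenized equations thus define a projective variety that misses the hyperplane at infinity, and such a variety is finite. ∎

Take the model of Lemma 2, a point $X$ and an input $u$ of rank at least $r$. By (3), every $X'$ consistent with the data lies in $X+\mathcal N$, where
$$\mathcal N=\{Y\in\mathcal X:\ E_X(Y)u=0\}. \tag{5}$$

Write $G_X=RD^{-1}$ as in Appendix A. The linear map $\Xi(Y)=E_X(Y)D=\dot Q_YD-\dot P_YR$ is an injection of $\mathcal X$ into itself. For $Y\in\mathcal N$, the rows of $\Xi(Y)$ lie in the space of rational rows $\xi$ with $\xi D^{-1}u=0$. This space has dimension at most $l-r$, so its elements are determined by their entries in some fixed set $I$ of $l-r$ positions. Hence $Y\in\mathcal N$ is determined by the columns of $\Xi(Y)$ in $I$, and
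$$\operatorname{codim}\mathcal N\ge\sum_{j\notin I}(p+m\kappa_j)\ge N_r .$$

Apply Lemma 3 with $n=N_r$. On a small ball, $\theta\mapsto G_{\psi(\theta)}$ is a model, and $\Theta_d\subseteq\psi^{-1}(\psi(\theta^*)+\mathcal N)$ is finite. Thus $n_{\rm loc}(r)\ge N_r$. Theorem 4, with $v$ of rank $r$, gives the reverse inequality. ∎

### C. Proof of Theorem 2

Let $m\ge l$ and $\rho=l-r$. The upper bound follows from (2) and Theorem 1. For the lower bound we construct a subspace for (4).

Encode column $j$ of $X$ as $f_j(\zeta)=\sum_i\zeta^iX_{ij}(\zeta^m)$. The inequality $k<\nu_i+\kappa_j$ is equivalent to $mk+i<p+m\kappa_j$. Hence $f_j$ ranges over all polynomials of degree below $p+m\kappa_j$.

Nonzero columns whose encodings have distinct degrees modulo $m$ are independent over $\mathbb R(z)$. Indeed, for polynomials $h_j$, the nonzero summands of $\sum_jh_j(\zeta^m)f_j(\zeta)$ have distinct degrees.

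Set $\sigma_j=j-m(\kappa_j-q)$. These numbers are distinct modulo $m$. The monomial $\zeta^{t-\sigma_j}$ is allowed in column $j$ exactly when $j$ belongs to
$$J_t=\{j:\ \sigma_j\le t<N_1+j\}.$$
For each integer $t$ with $|J_t|>\rho$, choose a real polynomial $\pi_t$ of degree below $|J_t|-\rho$. For other $t$, put $\pi_t=0$. Let $V$ consist of all matrices with columns
$$f_j=\sum_{t:\,j\in J_t}\pi_t(j)\,\zeta^{t-\sigma_j}.$$

Suppose that not all $\pi_t$ vanish, and let $t$ be the largest index with $\pi_t\neq0$. Then $\pi_t(j)\ne0$ for more than $\rho$ indices $j\in J_t$. For these, $\deg f_j=t-\sigma_j$, so the matrix has rank greater than $\rho$. It also follows that
$$\dim V=\sum_t(|J_t|-\rho)_+=\sum_{k=1}^r\#\{t:\ |J_t|>l-k\}.$$

The $k$-th largest $\sigma_j$ is $\tau_k=s-k$ for $k\le s$, and $\tau_k=s-k-(m-l)$ for $k>s$. Suppose that $\tau_k\le t<N_1+k-1$. If $t<N_1$, only indices with $\sigma_j>t$ are missing from $J_t$. If $t\ge N_1$, only indices $j\le t-N_1$ are missing. In either case at most $k-1$ are missing. Therefore
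$$\dim V\ge\sum_{k=1}^r(N_1+k-1-\tau_k)=rN_1+r(r-s)+(m-l)(r-s)_+=N_r-g_r .$$

Now let $m<l$. By Lemma 1, the defining property of a threshold asks that all nonzero differences, or all nonzero directional derivatives, have rank greater than $l-r$. This is impossible if $l-r\ge m$. Otherwise, transposing every plant preserves these ranks and exchanges $l$ with $m$. Since $l-r=m-(r-l+m)$, part 2) follows. ∎

### D. Proof of Theorem 3

*Lower bound.* Let $\mathbb A$ be the reals, complex numbers, quaternions or octonions, with dimension $d$ dividing $l$. Let $L_a$ be the real matrix of left multiplication by $a\in\mathbb A$.

Put $l'=l/d$ and $p'=\lfloor p/d\rfloor\ge l'$. Use primes for the objects of Appendix C for order $p'$ with $l'$ inputs and outputs. For $s'-1\le t<N_1'$, the set $J'_t$ contains every column. There are $2p'-l'+1$ such $t$. Let $Z_t\in\mathcal X'$ have columns $\zeta^{t-\sigma'_j}$, and consider
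$$X=\sum_tZ_t\otimes L_{a_t},\qquad a_t\in\mathbb A .$$
For $0\le e<d$ we have $\kappa_{dj+e}\ge\kappa'_j$ and $\nu_{di+e}\ge\nu'_i$. Hence $X\in\mathcal X$.

If $\eta=X\xi$ with $\xi\in\mathbb A[z]^{l'}$, then
$$\sum_i\zeta^i\eta_i(\zeta^{l'})=\Big(\sum_ta_t\zeta^t\Big)\Big(\sum_j\zeta^{-\sigma'_j}\xi_j(\zeta^{l'})\Big).$$
The second factor is nonzero for $\xi\neq0$, because the $\sigma'_j$ are distinct modulo $l'$. Since $\mathbb A$ has no zero divisors, a product of nonzero Laurent polynomials over $\mathbb A$ is nonzero. So $X$ has rank $l$ unless all $a_t$ vanish. These matrices form a space of dimension $d(2p'-l'+1)=\lambda(d)$, and (4) applies.

*Upper bound, step 1: an odd map.* Take a model with $n$ parameters and fix $\theta^*$. For $T>p$, let $\mathcal T_\theta$ be the space of vectors
$$(u(0),\dots,u(T-1),\,y(1),\dots,y(T-1))$$
produced by trajectories with $x(0)=x(T)=0$. Extension by zeros turns each one into a complete trajectory, and a nonzero one has $u\ne0$.

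By controllability, $\mathcal T_\theta$ is a $C^1$ family of subspaces of dimension $h=lT-p$. Its codimension is $l(T-1)+p=h+c$, where $c=2p-l$. Near $\theta^*$, it is the graph of a linear map $\Phi_\theta:\mathcal T_{\theta^*}\to\mathcal T_{\theta^*}^\perp$, with $\Phi_{\theta^*}=0$.

Suppose that no nonzero input gives an ambiguous pair. Then $\Phi_\theta-\Phi_{\theta'}$ is injective for $\theta\ne\theta'$, since a kernel vector would give a common trajectory. For a small $\epsilon>0$, put
$$\Gamma(w)=\Phi_{\theta^*+\epsilon w}-\Phi_{\theta^*-\epsilon w}.$$

Suppose instead that no nonzero input gives a FIM-singular pair. Put $\Gamma(w)=\partial_w\Phi_{\theta^*}$. If $\Gamma(w)\tau=0$ with $\tau=(u,y)$, then the trajectory $(u_\epsilon,y_\epsilon)=\tau+\Phi_{\theta^*+\epsilon w}\tau$ has zero derivative at $\epsilon=0$. Differentiating $y_\epsilon=G_{\theta^*+\epsilon w}u_\epsilon$ gives $(\partial_wG_{\theta^*})u=0$. For $w\neq0$ this forces $\tau=0$.

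In both cases, $\Gamma$ is a continuous odd map from $S^{n-1}$ to injective $(h+c)\times h$ matrices.

*Step 2: the Hopf–Stiefel obstruction.* Let $\gamma$ be the tautological line bundle on $\mathbb{RP}^{n-1}$. The rule $w\otimes\tau\mapsto\Gamma(w)\tau$ embeds $\gamma\otimes\mathbb R^h$ in a trivial bundle, with a complement of rank $c$.

The mod 2 cohomology of $\mathbb{RP}^{n-1}$ is $\mathbb F_2[\alpha]/(\alpha^n)$, and $\gamma$ has total Stiefel–Whitney class $1+\alpha$ [20, §4]. By the Whitney product formula, the complement has class $(1+\alpha)^{-h}$. Classes above the rank vanish, so
$$\text{the coefficient of }\alpha^j\text{ in }(1+\alpha)^{-h}\text{ is zero for }c<j<n. \tag{6}$$

*Step 3: choice of the horizon.* Let $2^a$ be the largest power of two dividing $l$. Let $d$ be the smallest power of two with $2^a\mid d(\lfloor p/d\rfloor+1)$. Since $2^a$ qualifies, $d$ divides $l$. Write $p=dp'+e$ with $0\le e<d$.

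We claim that $2e<d$. This is clear for $d=1$. If $d>1$ and $e\ge d/2$, then $\lfloor p/(d/2)\rfloor=2p'+1$, so $d/2$ would qualify too.

Choose $b\ge a$ with $2^b\ge n$. Since $l/2^a$ is odd, there is $T>p$ with $lT\equiv d(p'+1)\pmod{2^b}$. Then $h\equiv d-e\pmod{2^b}$. In $\mathbb F_2[\alpha]/(\alpha^n)$ we have $(1+\alpha)^{2^b}=1$, and so
$$(1+\alpha)^{-h}=(1+\alpha)^e(1+\alpha^d+\alpha^{2d}+\cdots).$$
As $e<d$, the coefficient of $\alpha^j$ is one for every multiple $j<n$ of $d$. The number $\lambda(d)$ is a multiple of $d$, and $\lambda(d)-c=d-2e>0$. Hence (6) forces $n\le\lambda(d)$. ∎

### E. Proofs of Corollary 1 and Proposition 1

*Corollary 1.* For $l\in\{1,2,4,8\}$, take $d=l$ in Theorem 3.

Conversely, suppose that a model with $2l$ parameters attains $n_\star(1)$. If $B(\theta)$ were singular for all $\theta$, the smallest $k_j$ would always be zero. Theorem 4 would then give a locally unidentifiable pair with $u\neq0$, because $2l>p$. So $B(\theta^*)$ is invertible for some $\theta^*$.

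Near this point, step 1 of Appendix D applies with $T=2$, $h=l$ and $h+c=2l$. Set $\Lambda(w)=\Phi_{\theta^*+w}$ in the case of ambiguity and $\Lambda(w)=\partial_w\Phi_{\theta^*}$ in the case of the FIM. Then $\Lambda(0)=0$, and $\Lambda(w)-\Lambda(w')$ is injective for distinct small $w,w'$.

Let $\tau_1,\dots,\tau_l$ be a basis of $\mathcal T_{\theta^*}$. By invariance of domain, $w\mapsto\Lambda(w)\tau_1$ is a homeomorphism between neighborhoods of $0$ in $\mathbb R^{2l}$. Take a small sphere about $0$ in its image. The tangential parts of $\Lambda(w)\tau_2,\dots,\Lambda(w)\tau_l$ are $l-1$ pointwise independent vector fields on that sphere.

Write $2l=2^k\cdot\text{odd}$ and $k=4a+b$ with $0\le b\le3$. Adams [21] proved that $S^{2l-1}$ has at most $8a+2^b-1$ such fields. Thus
$$l\le8a+2^b\le\min\{2^k,\,2k+2\}.$$
The bound $l\le2^k$ gives $l=2^{k-1}$, and the bound $l\le 2k+2$ then gives $k\le4$. ∎

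*Proposition 1.* The upper bound follows from (2) and Corollary 1. Here $\mathcal X$ is the space of all real $16\times16$ pencils. For octonions $a,b,c$ and real $t$, put
$$X=\begin{bmatrix}L_a+zL_c& zL_b-tI\\ L_b+ztI& L_{\bar a}+zL_{\bar c}\end{bmatrix}.$$
By (4), it suffices to show that $\det X\not\equiv0$ unless all 25 real parameters vanish. We use the identity $L_cL_{\bar c}=|c|^2I$.

Suppose first that $b$ is not real.

- If $t\ne0$, eliminating the block $tI$ from the coefficient of $z$ leaves $L_{b-|c|^2/t}$, which is invertible.
- If $t=0$ and $c\ne0$, the coefficient of $z$ is block triangular and invertible.
- If $t=c=0$, eliminating the lower left block of $X$ leaves $zL_b-L_aL_b^{-1}L_{\bar a}$, which is invertible for large $z$.

If $b$ is real, the off-diagonal blocks are scalar. Multiplying $X$ by its block adjugate gives the identity matrix times
$$(|c|^2-bt)z^2+(2\langle a,c\rangle-b^2+t^2)z+|a|^2+bt .$$
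If this polynomial vanishes, adding its outer coefficients gives $a=c=0$. Then $bt=0$ and $b^2=t^2$, so $b=t=0$. ∎

### F. Proof of Theorem 4

If $A^kb_j$ lies in the span of its predecessors, so does $A^{k+1}b_j$. The kept vectors thus have the stated form, and they are a basis by controllability. For $1\le t\le k_j+1$,
$$x^j(t)=A^{t-1}b_j-\sum_{i,\ k\ge k_j-t+1}\alpha^j_{i,k}A^{k-(k_j-t+1)}b_i .$$
In particular, $x^j(k_j+1)=0$.

For $t\le k_j$, each nonzero term of the sum is a multiple of a kept vector preceding $A^{t-1}b_j$. So the vectors $x^j(t)$ with $1\le t\le k_j$ form a basis, and $F$ is well defined. The matrix $A+BF$ sends $x^j(t)$ to $x^j(t+1)$ and is therefore nilpotent.

A unit impulse in command channel $j\in J$ produces the trajectory $(u^j,y^j)$. Hence $u=U(z)v$ with $U=[u^j]_{j\in J}$. The matrix $U(\infty)=K$ has full column rank, because $u^j(0)-e_j$ involves only $e_i$ with $i<j$. Thus $\operatorname{rank}u=\operatorname{rank}v$.

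The rank of a continuous matrix function is locally constant on an open dense set. Apply this to the initial segments of the scan. On a small ball in the resulting set, the $k_j$ and $J$ are constant, and
$$\phi(\theta)=\big(\alpha^j,\ y^j(1),\dots,y^j(k_j)\big)_{j\in J}$$
is a $C^1$ map with at most $\sum_{j\in J}(p+mk_j)$ components. On a further open dense set, its derivative has locally constant rank. There the rank theorem shows that the level set through $\theta^*$ is locally a manifold of the claimed dimension.

All plants on this level set share the trajectories $(u^j,y^j)$ for $j\in J$. They therefore satisfy $G_\theta U=G_{\theta^*}U$ and lie in $\Theta_d$ for every $v$.

It remains to bound the chain lengths. If $k_j\le q$ for all $j\in J$, then $\sum_{j\in J}k_j\le rq$. Otherwise every $k_j$ with $j\notin J$ is at least $q+1$, and
$$\sum_{j\in J}k_j\le p-(l-r)(q+1)=rq+r-s .$$
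In both cases, $\sum_{j\in J}(p+mk_j)\le N_r$. ∎

### G. Proof of Theorem 5

Consider plants for which $A$ has distinct real eigenvalues and, in an eigenbasis, any $l$ rows of $B$ are independent. They form a nonempty open set, which therefore contains a generic plant $G_0$. Use the model of Lemma 2 inside this set.

Let $u=Kv$ have rank $r$. Then $K$ and $v$ both have rank $r$, so the space $\mathcal N$ in (5) is $\{Y:E_X(Y)K=0\}$.

Take a realization of $G_X$ with $A$ diagonal. By the degree bounds in Lemma 2, row $i$ of $E_X(Y)$ has the form
$$\beta(z)+\gamma(zI-A)^{-1}B,\qquad \deg\beta<\nu_i,\quad \gamma\in\mathbb R^{1\times p}.$$
If this row annihilates $K$, then $\beta K=0$. Also $\gamma_k=0$ unless row $k$ of $B$ annihilates $K$. At most $l-r$ rows of $B$ can do so, because the left kernel of $K$ has dimension $l-r$.

Row $i$ of $E_X(Y)$ thus lies in a space of dimension at most $(l-r)(\nu_i+1)$. Since $E_X$ is injective,
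$$\operatorname{codim}\mathcal N\ge p(l+m)-(l-r)(p+m)=M_r .$$
Lemma 3 with $n=M_r$ now gives the model, as in Appendix B. ∎

## References

[1] X. Mao and J. He, "Unidentifiability of system dynamics: Conditions and controller design," arXiv:2308.15493, 2023.

[2] K. Glover and J. C. Willems, "Parametrizations of linear dynamical systems: Canonical forms and identifiability," *IEEE Trans. Autom. Control*, vol. 19, 1974.

[3] M. Gevers, A. S. Bazanella, X. Bombois, and L. Mišković, "Identification and the information matrix: How to get just sufficiently rich?" *IEEE Trans. Autom. Control*, vol. 54, 2009.

[4] K. Camlibel and P. Rapisarda, "Beyond the fundamental lemma: From finite time series to linear system," arXiv:2405.18962, 2024.

[5] A. Shakouri, H. J. van Waarde, and M. K. Camlibel, "Experiment design for set-membership identification: From prior knowledge to universal inputs," arXiv:2607.00844, 2026.

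[6] N. Boullé, D. Halikias, S. E. Otto, and A. Townsend, "A zero-one law for one-shot system identification," arXiv:2607.15832, 2026.

[7] J.-P. Gauthier and I. Kupka, "Observability for systems with more outputs than inputs and asymptotic observers," *Math. Z.*, vol. 223, 1996.

[8] Y. Yuan and Y. Mo, "Security in cyber-physical systems: Controller design against known-plaintext attack," in *Proc. IEEE CDC*, 2015.

[9] X. Mao, J. He, C. Yu, and C. Fang, "Conditions for parameter unidentifiability of linear ARX systems for enhancing security," in *Proc. L4DC*, PMLR vol. 242, pp. 890–901, 2024.

[10] G. Bottegal, F. Farokhi, and I. Shames, "Preserving privacy of finite impulse response systems," arXiv:1706.01587, 2017.

[11] V. M. Popov, "Invariant description of linear, time-invariant controllable systems," *SIAM J. Control*, vol. 10, pp. 252–264, 1972.

[12] Z. Dvir and S. Lovett, "Subspace evasive sets," arXiv:1110.5696, 2011.

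[13] R. M. Roth, "Maximum-rank array codes and their application to crisscross error correction," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[14] A. Dmytryshyn and F. M. Dopico, "Generic matrix polynomials with fixed rank and fixed degree," arXiv:1612.04085, 2016.

[15] H. Hopf, "Ein topologischer Beitrag zur reellen Algebra," *Comment. Math. Helv.*, vol. 13, 1940/41.

[16] D. B. Shapiro, *Compositions of Quadratic Forms*. De Gruyter, 2000.

[17] K. Y. Lam, "Construction of nonsingular bilinear maps," *Topology*, vol. 6, 1967.

[18] V. Ovsienko and S. Tabachnikov, "On fibrations with flat fibres," *Bull. London Math. Soc.*, vol. 45, 2013.

[19] T. Kailath, *Linear Systems*. Prentice-Hall, 1980.

[20] J. W. Milnor and J. D. Stasheff, *Characteristic Classes*. Princeton Univ. Press, 1974.

[21] J. F. Adams, "Vector fields on spheres," *Ann. of Math.*, vol. 75, 1962.
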